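# Reservoir Networks under Uncertainty: A Dichotomy between Serial and Branched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected acyclic networks of $n$ reservoirs with separable, concave, time-invariant benefits from releases and storage, discounting, and independent identically distributed inflows. Stocks are substitutes in every such model if and only if no reservoir has three neighbors, the sea counting as one. In every other network, at any discount factor, suitable benefits and capacities and a two-valued inflow produce essentially arbitrary behavior on a region of states. Any continuous concave function of $n-2$ stocks is approximately the value function there, and any Lipschitz function is, up to a constant, exactly the optimal carryover rule of a certain reservoir. We also show that every rational polyhedral multisector accumulation model with a Lipschitz value function is reproduced exactly, after a random change of time, by some river tree.

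## 1. Introduction

Capital accumulation, harvesting, and water storage have a common theory when there is one stock. Mendelssohn and Sobel (1980) developed that theory without interiority or strict concavity assumptions. One of their central results is that, when utility depends on consumption alone, an optimal carryover $A(x)$ from a stock $x$ satisfies

$$0\le A(x')-A(x)\le x'-x\qquad\text{if } x\le x'. \tag{1.1}$$

Most resource systems have several stocks. A network of reservoirs would seem to be the most favorable case for an extension of (1.1), because there is one commodity, it is conserved, and benefits are additive over locations.

This paper determines the networks to which the theory extends. They are the *serial* networks, in which no reservoir has more than two neighbors. In all other networks, beginning with two reservoirs that feed a third, value functions and operating rules can be prescribed almost at will on a region of states. The paper also shows that river trees with separable benefits contain the general polyhedral model of multisector accumulation, provided its value function is Lipschitz.

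Let the reservoirs be $1,\dots,n$ and let node $0$ be the sea. Water moves along directed arcs. Let $B$ be the incidence matrix, so that $(Bz)_i$ is the net outflow from reservoir $i$ when the releases on the arcs are $z$. In period $t=0,1,\dots$ the operator observes the stocks $x_t\in\mathbf R^n_+$ and chooses releases $z_t$ and carryovers $y_t$ subject to

$$z_t\ge 0,\qquad y_t=x_t-Bz_t,\qquad 0\le y_t\le K. \tag{1.2}$$

The next stocks are $x_{t+1}=y_t+D_{t+1}$, where $D_{t+1}$ is the random inflow. A *plan* is a sequence of decisions, each depending only on the inflows already observed. The objective is to maximize

$$E\sum_{t=0}^\infty\alpha^t\Big[\sum_e g_e(z_{et})+\sum_i g_i(y_{it})\Big]. \tag{1.3}$$

Let $f(x)$ denote the maximum when $x_0=x$, and let $A(x)$ denote an optimal first carryover.

Arcs and reservoirs together are called *components* and are indexed by $k$. Unit vectors are written $\mathbf e_i$, the vector of ones is $\mathbf 1$, and $E_t$ is expectation given the history through period $t$. A vector indexed by some of the reservoirs is extended by zeros. Stocks are *substitutes* if $f$ is submodular, so that more water in one place never raises its marginal value in another.

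## 2. New Features of the Results

The results differ from earlier work in four respects.

First, they give a necessary and sufficient condition on the network. With deterministic inflows and a finite horizon, (1.3) is a network flow problem. Substitutability and bounded sensitivity then hold in every network (Gale and Politof 1981; Granot and Veinott 1985; Murota 2003). The underlying property, M$^\natural$-concavity, is not preserved by expectation, and its stochastic applications need additional structure (Chen and Li 2021). Under uncertainty, monotone policies with bounded sensitivity are known for serial and related inventory systems (Zipkin 2008; Huh and Janakiraman 2010; Li and Yu 2014). Operating rules for particular multireservoir models are given by Lund and Guzman (1999) and Archibald et al. (2001). Theorem 4.1 is an application of the inventory method, and we claim no novelty for it. The converse, Corollary 6.2, is new.

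Second, the converse describes how much is lost. Theorem 6.1 realizes every rational concave quadratic in $n-1$ stocks, and every rational concave polyhedral function of $n-2$ stocks, as a value function on a unit cube. The number $n-1$ is best possible (Theorem 8.2). Theorem 6.2 shows that the slope bounded in (1.1) can be any bounded measurable function on an interval.

Third, the data are severely restricted. The closest precedent is the indeterminacy theorem of Boldrin and Montrucchio (1986), who obtain arbitrary smooth policies by choosing a nonseparable utility of all the stocks and decisions together with a small discount factor. In Section 6 the network and the discount factor are given, only functions of one variable are chosen, and a fair coin makes each period wet or dry.

Fourth, Theorem 7.1 embeds an entire stationary stochastic growth model in a stationary reservoir model. A static antecedent is the result of Itai (1978) that equality constraints between arc flows make flow problems as general as linear programs. No such constraints are available here. Their work is done by the need to decide before the weather is known. It follows that optimal operation of a river tree can be chaotic at any given discount factor, and that the value of one fixed river tree cannot be compared with a given number by any algorithm.

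Three limitations should be kept in mind. The constructions use benefits from storage as well as from release. The benefits depend on the discount factor. The region on which behavior is prescribed may be small relative to the capacities, although Theorem 8.1 shows that approximate versions hold at recurrent states of smooth, strictly concave models.

## 3. Assumptions

Two nodes are *neighbors* if an arc joins them in either direction. The conditions to which we refer are these.

(3.1) The network has no directed cycles or parallel arcs, and every reservoir has a directed path to the sea. The reservoirs remain connected, ignoring directions, when the sea is deleted.

(3.2) Each $g_k$ is finite, concave, and continuous; $0<K_i<\infty$; and $0<\alpha<1$.

(3.3) The vectors $D_t$ are bounded, nonnegative, independent, and identically distributed.

(3.4) The network is *serial*: each reservoir has at most two neighbors, counting the sea.

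(3.5) The network is *branched*: some reservoir has at least three neighbors, counting the sea.

(3.6) For some strictly positive vector $b$, $D_t$ equals $b$ or $7b$ with probability $1/2$ each.

Every network below satisfies (3.1), and a *model* on it is a choice of data satisfying (3.2) and (3.3). The connectedness requirement is harmless because unconnected river basins can be operated separately. Exactly one of (3.4) and (3.5) holds, and (3.5) implies $n\ge3$. A *river tree* is a network in which each reservoir has one outgoing arc.

Acyclicity makes the set (1.2) compact. The usual contraction argument shows that $f$ is continuous and concave, solves Bellman's equation, and is the locally uniform limit of the finite horizon values. Optimal plans exist.

## 4. Optimal Policies in Serial Networks

THEOREM 4.1. *Assumption* (3.4) *implies that $f$ is submodular. Moreover, there is an optimal stationary policy under which adding $\delta>0$ to one initial stock changes every present and future release and carryover by at most $\delta$, for every sequence of inflows.*

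*Proof.* By (3.1) and (3.4), the reservoirs form a path $1,\dots,n$, and only its ends can be neighbors of the sea. Let $w_j$, $0\le j\le n$, be the signed flow from $j$ to $j+1$, where $0$ and $n+1$ both denote the sea. Each $w_j$ is restricted to a half-line or, if the arc is absent, to $\{0\}$. (If $n=1$, put $w_0=0$.)

Following Clark and Scarf (1960), use cumulative stocks. Let $X_0$ be arbitrary, $X_j=X_0+x_1+\dots+x_j$, and $Y_j=X_j-w_j$. Then $y_i=Y_i-Y_{i-1}$, and the next $X$ is $Y$ plus the cumulative inflows.

Each constraint bounds a difference of two coordinates of $(X,Y)$, so the feasible pairs form a lattice. Each benefit is a concave function of such a difference, so it is supermodular. Supermodularity is preserved by translation, expectation, limits, and maximization over the sections of a lattice (Topkis 1978, Theorem 4.3). Hence $f$ is supermodular as a function of $X$. If $i<j$, raising $x_i$ amounts to lowering $X_0,\dots,X_{i-1}$, and raising $x_j$ amounts to raising $X_j,\dots,X_n$. These sets of coordinates are disjoint, so $f$ is submodular in $x$.

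If $X\le X'$ and $Y,Y'$ are respectively optimal, supermodularity shows that $Y\vee Y'$ is optimal at $X'$. Thus the greatest optimal $Y$ exists and is nondecreasing in $X$. It also commutes with addition of $\delta\mathbf 1$. Under this policy, $X\le X'\le X+\delta\mathbf 1$ implies $Y\le Y'\le Y+\delta\mathbf 1$, and these inequalities persist in all later periods. Each release or carryover is a difference of two coordinates whose changes lie in $[0,\delta]$. ∎

## 5. Effects of the Inflow History

This section shows that a time-invariant model can imitate one whose costs depend on the history. If different histories lead to widely separated levels of a release or carryover, then a single concave benefit can be given a different shape near each level.

Let the *weather* $\omega_1,\omega_2,\dots$ be independent and identically distributed on a finite set, and let $D_t$ be a one-to-one function of $\omega_t$. A *deviation plan* from $u\in\mathbf R^n$ is a bounded adapted sequence $(v_t,u_t)$ with

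$$u_t=u_{t-1}-Bv_t,\qquad u_{-1}=u .$$

There are no sign constraints. Write $r_{kt}$ for its entry at component $k$, which is $v_{kt}$ for an arc and $u_{kt}$ for a reservoir.

A *schedule* assigns to each component and period a *charge* $\gamma_{kt}$. This is a convex Lipschitz function on $\mathbf R$, selected from a finite list according to the history through period $t$. The cost of a deviation plan is $E\sum_t\alpha^t\sum_k\gamma_{kt}(r_{kt})$, and $F(u)$ denotes its infimum. An arc is *open* if its charge is zero. An arc is *shut*, or a reservoir *pinned*, if its charge is $M|r|$ for a large constant $M$.

Fix a feasible *reference plan* $(z^0_t,y^0_t)$ from stocks $x^0$, and write $a_{kt}$ for its entry at component $k$. Fix also bounded adapted *prices* $p_t\in\mathbf R^n$, and define *slopes* on arcs and reservoirs by

$$\sigma_{et}=(B^\top p_t)_e,\qquad \sigma_{it}=p_{it}-\alpha E_t\,p_{i,t+1}. \tag{5.1}$$

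The benefits constructed below are defined on all of $\mathbf R$.

LEMMA 5.1. *Suppose that, for all $k$, $t$, and real $r$,*

$$g_k(a_{kt}+r)-g_k(a_{kt})\le\sigma_{kt}r-\gamma_{kt}(r)+\gamma_{kt}(0). \tag{5.2}$$

*Suppose some least-cost deviation plan from $u$ gives equality in* (5.2) *and is feasible when added to the reference plan. Then*

$$f(x^0+u)=c+p_0\cdot u-F(u),\qquad c=E\sum_t\alpha^t\sum_k[g_k(a_{kt})+\gamma_{kt}(0)], \tag{5.3}$$

*and every optimal plan from $x^0+u$ differs from the reference plan by a least-cost deviation plan.*

*Proof.* Since $Bv_t+u_t=u_{t-1}$, every deviation plan satisfies

$$E\sum_t\alpha^t\sum_k\sigma_{kt}r_{kt}=E\sum_t\alpha^t(p_t\cdot u_{t-1}-\alpha p_{t+1}\cdot u_t)=p_0\cdot u .$$

Summing (5.2) shows that a feasible plan earns at most $c+p_0\cdot u$ minus the cost of its deviation. The plan in the hypothesis earns $c+p_0\cdot u-F(u)$. Both assertions follow. ∎

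The next construction is a variant of the lower envelope of Afriat (1967).

LEMMA 5.2. *Fix a component $k$ and $R>0$. Suppose $\sigma_{kt}=\mu(\bar a-a_{kt})$ for constants $\mu>0$ and $\bar a$. Suppose the charge $\gamma_a$ is determined by the reference value $a=a_{kt}$ and has Lipschitz constant at most $\ell$. Call a reference value isolated if it is at least $2R+2\ell/\mu$ from all the others, and suppose $\gamma_a\equiv0$ unless $a$ is isolated. Then some concave Lipschitz $g_k$ satisfies* (5.2), *with equality whenever $a_{kt}$ is isolated and $|r|\le R$.*

*Proof.* We may assume $\gamma_a(0)=0$. Let $Q(w)=-\mu(w-\bar a)^2/2$ and define

$$g_k(w)=\inf_a\,[Q(a)+Q'(a)(w-a)-\gamma_a(w-a)], \tag{5.4}$$

where $a$ ranges over the reference values. The terms are concave and uniformly Lipschitz in $w$. The term for $a$ exceeds $Q(w)$ by $\mu(w-a)^2/2-\gamma_a(w-a)$.

If $|w-a|\le R$, this excess is at most $\mu R^2/2+\ell R$. If $|w-a|\ge R+2\ell/\mu$, it is at least that number. Hence the term for an isolated $a$ attains the infimum on $[a-R,a+R]$.

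At any reference value $w=a$, every excess is nonnegative and that of $a$ is zero. Hence $g_k(a)=Q(a)$. Since $Q'(a_{kt})=\sigma_{kt}$, (5.4) gives (5.2) and the stated equality. ∎

For the rest of this section and in Section 6, let $\omega_t=\pm1$ with equal probabilities. Call $F$ *attainable* if it is the value of a schedule whose charges vanish from some period $T$ on, and least-cost deviation plans exist and can be chosen uniformly bounded on each bounded set of initial deviations. An attainable function is Lipschitz, as is seen by using the same $v_t$ from two initial deviations.

THEOREM 5.1. *Let $F$ be attainable and let $\mathcal U\subset\mathbf R^n$ be bounded. There is a model on the same network, with the same $\alpha$, that satisfies* (3.6) *and $K=4b$ and has*

$$f(6b+u)=-F(u),\qquad u\in\mathcal U .$$

*Every optimal first carryover from $6b+u$ equals $2b+u_0$, where $u_0$ belongs to a least-cost deviation plan from $u$.*

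*Proof.* Since $B$ has rank $n$, least-cost plans from $\mathcal U$ can be chosen to have $u_T=0$, to vanish after period $T$, and to be bounded by a common $R$.

From each arc, continue along a directed path to the sea, and let $\kappa$ be the sum of these unit flows. Then $\kappa>0$ and $B\kappa>0$. Let $\theta_i$ be the length of the longest directed path from $i$ to the sea. Then $\theta>0$ and $B^\top\theta>0$.

Let $\chi_0=0$ and $\chi_t=\omega_t+\chi_{t-1}/3$, so that $|\chi_t|<3/2$. For a large number $\Lambda$, put $b=\Lambda B\kappa$, $x^0=6b$, and

$$D_t=(4+3\omega_t)b,\qquad z^0_t=2\Lambda(2+\chi_t)\kappa,\qquad y^0_t=(2+\chi_t)b,\qquad p_t=-\Lambda\chi_t\theta .$$

The water balance holds because $\chi_t-\chi_{t-1}=3\omega_t-2\chi_t$. The slopes are

$$\sigma_{et}=-\Lambda(B^\top\theta)_e\chi_t,\qquad \sigma_{it}=-\Lambda(1-\alpha/3)\theta_i\chi_t .$$

They have the form required in Lemma 5.2, with each $\mu$ independent of $\Lambda$.

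Now $\chi_t=\sum_{j<t}3^{-j}\omega_{t-j}$ is a ternary expansion consisting of digits $\pm1$ followed by zeros. Suppose two such expansions first differ in place $j$. If the two digits are opposite, the values differ by at least $3^{-j}$. If one digit is zero, all later digits of that expansion are zero, and the values differ by at least $3^{-j}/2$. Thus the value for a history of length at most $T$ is at least $3^{-T}/2$ from the value for any other history.

For large $\Lambda$, therefore, all reference values through period $T$ are isolated, all reference values are more than $R$ from their bounds, and $6b+\mathcal U\subset\mathbf R^n_+$. Lemmas 5.2 and 5.1 apply. Here $p_0=0$, and $c$ is removed by adding a constant to one benefit. ∎

## 6. Optimal Policies in Branched Networks

The mechanism can be seen when reservoirs 1 and 2 feed reservoir 3. Suppose the carryover in 3 must be fixed before it is known whether it will be pooled with the water in 1 or with the water in 2 to meet a target. The least expected cost of missing the target is proportional to

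$$\min_{u_3}\,(|u_1+u_3|+|u_2+u_3|)=|u_1-u_2| ,$$

so the upstream stocks are complements. The decision has eliminated a variable between two linear forms. We show that repeated elimination produces every rational linear form in $n-1$ variables.

Assume (3.5), and let reservoir $h$ have at least three neighbors. Take a spanning tree of the reservoirs that contains all arcs between $h$ and other reservoirs. Attach the sea by one arc, using an arc at $h$ if there is one. Root this tree at the sea, ignoring the directions of flow. Then $h$ has at least two children.

Let $X_i$ be the sum of the deviations $u_j$ over $i$ and its descendants. Thus

$$u_i=X_i-\sum_{j\text{ child of }i}X_j , \tag{6.1}$$

and flow on the arc between $i$ and its parent changes $X_i$ and no other coordinate of $X$.

LEMMA 6.1. (a) *If $\eta$ is convex and Lipschitz, then $\eta(u_i)$ is attainable.*

(b) *Positive multiples and sums of attainable functions are attainable.*

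(c) *If $F$ is attainable, so is its minimum over $X_i$, provided minimizers exist and can be chosen bounded when the other coordinates are bounded.*

*Proof.* For (a), charge $\eta$ at reservoir $i$ in period 0 and shut all arcs in that period. Positive multiples are obtained by scaling the charges.

Given $F_+$ and $F_-$, shut all arcs in period 0. From period 1 on, use the schedule of $(2/\alpha)F_+$ or $(2/\alpha)F_-$ according to the sign of $\omega_1$. Because $F_++F_-$ is Lipschitz, for large $M$ any flow on a shut arc in period 0 costs more than it saves. The value is therefore $F_++F_-$.

For (c), use the same construction with $F_\pm=F/2$, but open the arc between $i$ and its parent in period 0. ∎

Let $\mathcal R$ be the set of $w\in\mathbf R^n$ such that $\eta(w\cdot X)$ is attainable for every convex Lipschitz $\eta$. This set is closed under multiplication by scalars.

LEMMA 6.2. *Assumption* (3.5) *implies that $\mathcal R$ contains every rational vector with at least one zero coordinate.*

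*Proof.* First we show that

$$w,w'\in\mathcal R\ \text{ and }\ w'_i\ne0\qquad\text{imply}\qquad w''=w-(w_i/w'_i)w'\in\mathcal R. \tag{6.2}$$

For large $M$, the function $\eta(w\cdot X)+M|w'\cdot X|$ is minimized over $X_i$ where $w'\cdot X=0$. The minimum is $\eta(w''\cdot X)$, so Lemma 6.1 gives (6.2).

By Lemma 6.1(a), $\mathcal R$ contains the coefficient vector of (6.1) for each $i$. Applying (6.2) from the leaves toward the root gives every $\mathbf e_i$. Eliminating all but one child from (6.1) gives $\mathbf e_i-\mathbf e_j$ for each child $j$ of $i$. The tree connects the reservoirs without using the sea, so elimination along paths gives $\mathbf e_i-\mathbf e_j$ for all $i,j$. Eliminating all but two children of $h$ gives

$$w^*=\mathbf e_h-\mathbf e_j-\mathbf e_l\in\mathcal R .$$

If $w\in\mathcal R$ has a zero in position $i'$, elimination with $\mathbf e_i-\mathbf e_{i'}$ moves its $i$th entry to position $i'$. Three such moves exchange two nonzero entries. Hence a vector in $\mathcal R$ with a zero entry can be rearranged arbitrarily. Since $n\ge3$, this applies to all vectors with at most two nonzero entries.

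Suppose $\mathbf e_j-q\mathbf e_l\in\mathcal R$, and hence $\mathbf e_h-q\mathbf e_l\in\mathcal R$. Using these to eliminate $j$ or $h$ from $w^*$ gives $\mathbf e_h-(q+1)\mathbf e_l$ and $\mathbf e_j-(q-1)\mathbf e_l$. Starting from $q=1$, we obtain all integers $q$. Eliminating $h$ between $\mathbf e_h-q\mathbf e_j$ and $\mathbf e_h-q'\mathbf e_l$ then gives all rational vectors with at most two nonzero entries.

Elimination with $\mathbf e_i-q\mathbf e_{i'}$ now moves an entry to an empty position while multiplying it by any rational $q$. Consequently, if $\mathcal R$ contains one rational vector with exactly $s\le n-1$ nonzero entries, it contains them all. If $n\ge4$, the vector $w^*$ settles $s=3$.

If the case $s$ is settled and $3\le s\le n-2$, choose vectors with $s$ and 3 nonzero entries whose supports meet in one position. Eliminating that position leaves $s+1$ nonzero entries. Induction completes the proof. ∎

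THEOREM 6.1. *Assume* (3.5) *and let $0<\alpha<1$. Let $I$ be a set of reservoirs, and let $\phi$ be either*

(a) *a concave quadratic polynomial on $\mathbf R^I$ with rational coefficients, where $|I|\le n-1$; or*

(b) *the minimum of finitely many rational affine functions on $\mathbf R^I$, where $|I|\le n-2$.*

*Then some model with discount factor $\alpha$ satisfies* (3.6) *and*

$$f(6b+u)=\phi(u),\qquad u\in[0,1]^I. \tag{6.3}$$

*Proof.* On $\mathbf R^I$, the map $u\mapsto X_I=(X_i)_{i\in I}$ is triangular with integer entries and unit diagonal, if descendants are listed first. Thus $-\phi(u)=\Phi(X_I)$, where $\Phi$ is a rational convex quadratic or a maximum of rational affine functions. By Theorem 5.1, it suffices to find an attainable function equal to $\Phi(X_I)$ on a given bounded set.

In case (a), completing squares writes $\Phi$ as a rational affine function plus positive multiples of squares of rational linear forms. On a bounded interval the square agrees with a convex Lipschitz function. Lemmas 6.2 and 6.1(b) apply.

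In case (b), let $\Phi=\max_j\Phi_j$ with each $\Phi_j$ affine, and choose $i\notin I$. Then

$$\Phi(X_I)=\min_{X_i}\Big[X_i+\sum_j\max\{\Phi_j(X_I)-X_i,\,0\}\Big],$$

and the minimum is attained at $X_i=\Phi(X_I)$. Each term is a convex Lipschitz function of a rational linear form in at most $n-1$ coordinates. Lemmas 6.2 and 6.1 apply again. ∎

COROLLARY 6.1. *If $|I|\le n-2$, then* (6.3) *can be achieved to any uniform accuracy for every continuous concave $\phi$ on $[0,1]^I$.*

*Proof.* Such a function is a uniform limit of functions of type (b). ∎

The next result is the counterpart of (1.1).

THEOREM 6.2. *Assume* (3.5). *There is a reservoir $i$ with the following property. For every $0<\alpha<1$ and every Lipschitz $\psi:[0,1]\to\mathbf R$, there is a model with discount factor $\alpha$, satisfying* (3.6), *in which every optimal policy has*

$$A_i(6b+r\mathbf e_i)=2b_i+\psi(r),\qquad 0\le r\le1. \tag{6.4}$$

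*Proof.* Let $i$ be a leaf of the tree that descends from $h$. Extend $\psi$ to a Lipschitz function on $\mathbf R$, and choose a rational $\delta>0$ such that $\delta\psi$ has Lipschitz constant less than 1. Both maps $r\mapsto r\pm\delta\psi(r)$ are increasing homeomorphisms of $\mathbf R$. Hence

$$\eta_\pm'(r\pm\delta\psi(r))=\arctan r$$

defines strictly convex Lipschitz functions $\eta_+$ and $\eta_-$. By Lemmas 6.2 and 6.1(b),

$$\eta_+(X_h+\delta X_i)+\eta_-(X_h-\delta X_i)$$

is attainable. Its derivative in $X_i$ is strictly increasing and vanishes at $X_i=\psi(X_h)$.

Apply the construction of Lemma 6.1(c). The initial deviation $r\mathbf e_i$ has $X_h=r$, and a least-cost plan changes only $X_i$ in period 0. Since $i$ is a leaf, every such plan has $u_{i0}=X_i=\psi(r)$. Theorem 5.1 gives (6.4). ∎

COROLLARY 6.2. *For a given network and discount factor, the following are equivalent.*

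(i) *The network is serial.*

(ii) *Stocks are substitutes in every model.*

(iii) *There is a constant such that every model has an optimal $A(\cdot)$ with at most that Lipschitz constant.*

*Proof.* Theorem 4.1 shows that (i) implies (ii) and (iii). In a branched network, Theorem 6.1(a) with $\phi=-(u_1-u_2)^2$ refutes (ii), and Theorem 6.2 refutes (iii). ∎

## 7. Accumulation in a River Tree

Section 6 prescribes values and first decisions. We now prescribe behavior over the whole infinite horizon, using a river tree built for the purpose.

A *polyhedral accumulation model* has a capital vector $\xi\in\mathbf R^m$ and a decision vector $\zeta$, with $(\xi,\zeta)$ restricted to a nonempty rational polytope $C$. Let $\Xi$ be the projection of $C$ on the capital coordinates. The utility $U(\xi,\zeta)$ is a minimum of finitely many rational affine functions and need not be separable. The next capital is $s(\zeta,d)\in\Xi$, where each $s(\cdot,d)$ is rational and affine, and the shocks $d$ are independent and identically distributed on a finite set. With discount factor $\beta\in(0,1)$, the value function is the bounded solution of

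$$V(\xi)=\sup\{U(\xi,\zeta)+\beta EV(s(\zeta,d)):(\xi,\zeta)\in C\}.$$

We suppose that $V$ is Lipschitz on $\Xi$, as it is, for example, when $C$ is a product set. The two discount factors will be related by

$$\frac{\beta}{1-\beta}\le\frac{(\alpha/2)^{m+3}}{1-\alpha}. \tag{7.1}$$

For given $\beta$, this holds for all $\alpha$ near 1. For given $\alpha$, it holds for all small $\beta$.

THEOREM 7.1. *Let a polyhedral accumulation model have a Lipschitz value function, and let $\alpha\in(0,1)$ satisfy* (7.1). *There exist*

- *a model on a river tree with discount factor $\alpha$, piecewise linear benefits, and finitely many inflow values;*
- *reference stocks $x^0_t$, starting at $x^0$, that depend on a fixed number of the most recent inflows;*
- *stopping times $0=\tau_0<\tau_1<\cdots$ with independent identically distributed gaps; and*
- *independent copies $d_1,d_2,\dots$ of the shock, $d_{j+1}$ being determined by the inflow in period $\tau_j+1$,*

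*such that the following hold for each $\xi\in\Xi$, regarded as additional water in reservoirs $1,\dots,m$.*

(i) *$f(x^0+\xi)=c+p_0\cdot\xi+V(\xi)$, where $c$ and $p_0$ do not depend on $\xi$.*

(ii) *Under any optimal plan from $x^0+\xi$, let $\xi_j$ consist of the first $m$ coordinates of $x_{\tau_j}-x^0_{\tau_j}$. Then, almost surely, $\xi_{j+1}=s(\zeta_j,d_{j+1})$, where $\zeta_j$ is an optimal decision at $\xi_j$ in the accumulation model.*

*Proof.* The operator will be induced to record each decision in a group of reservoirs. The weather then selects one constraint to be checked and supplies the next shock. The last step makes this arrangement time-invariant.

*Step 1: Encoding.* Take as variables:

- the coordinates of $\xi$, called *inputs*, and the coordinates of $\zeta$;
- a *payoff* $\upsilon$, lying between a rational lower bound for $U$ on $C$ and $U(\xi,\zeta)$;
- two copies of every coordinate of every $s(\zeta,d)$, called *outputs*.

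Add slack variables and a variable confined to $[1,1]$. The relations among the variables then consist of bounds and of homogeneous equations with integer coefficients.

For each variable $u$, introduce as many variables $u'$ and $u''$ as needed, with $u+u'=0$ and $u'+u''=0$. In the earlier equations, replace each integer multiple of $u$ by a sum of distinct variables of type $u'$ or $u''$. After redundant bounds are added, the system has the form

$$\underline u_i\le u_i\le\bar u_i\ \text{ for all } i,\qquad \sum_{i\in S}u_i=0\ \text{ for all }S\in\mathcal S. \tag{7.2}$$

Its solutions correspond to the feasible triples $(\xi,\zeta,\upsilon)$. No set $S$ contains two outputs. Hence, for each $j\le m$, $S$, and $d$, there is an output $o(j,S,d)\notin S$ representing coordinate $j$ of $s(\zeta,d)$.

*Step 2: The network and the schedule.* Give each variable a reservoir, called a *register*, with the inputs numbered $1,\dots,m$. All registers discharge into a *hub*, which discharges into the sea. Each register, and the hub, also receives the discharge of two further reservoirs, called its *feeders*.

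The weather consists of three independent parts: a bit equal to 1 with probability $\rho$, a uniformly distributed member of $\mathcal S$, and a shock. A *round* begins whenever the bit is 1 and the preceding $m+2$ bits are 0, and lasts until the next round begins. Fix fictitious weather for $t\le0$ so that a round begins at $t=0$. Let the $\tau_j$ be the starting times.

The lengths of the rounds are independent copies of a variable $\tau\ge m+3$. Each period $t\ge m+3$ begins a round with probability $\rho(1-\rho)^{m+2}$, so

$$\sum_{j\ge1}(E\alpha^\tau)^j=E\sum_{j\ge1}\alpha^{\tau_j}=\frac{\rho(1-\rho)^{m+2}\alpha^{m+3}}{1-\alpha}.$$

By (7.1) and continuity, some $\rho\in(0,1/2]$ gives $E\alpha^\tau=\beta$.

Number the periods within a round $0,\dots,\tau-1$, and let $S$ and $d$ be read from the weather of its period 1. Then $\tau$, $S$, and $d$ are independent of each other and of the history through its period 0.

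The hub is always pinned. Apart from the following exceptions, all arcs are shut and no other reservoir is charged.

| Period | Outlets that are open | Charges on registers |
|---|---|---|
| $0$ | the hub and all registers except the inputs | $M\operatorname{dist}(u_i,[\underline u_i,\bar u_i])$ on each; in addition, $-\upsilon$ on the payoff |
| $1$ | the registers in $S$ | those in $S$ are pinned |
| $2$ | the hub and the inputs | the inputs are pinned |
| $2+j$, $1\le j\le m$ | input $j$ and $o(j,S,d)$ | $o(j,S,d)$ is pinned |

Let $\pi_t$ be the sum of the terms that multiply $M$ in period $t$. Call a deviation plan *faithful* if every $\pi_t$ is zero.

If the inputs hold $\xi\in\Xi$ when a round begins, a faithful plan can install any solution of (7.2) with those inputs in period 0. Period 1 empties the registers in $S$, which is possible without penalty exactly when their deviations sum to zero. Since every $S$ has positive probability, nothing other than a solution of (7.2) can be installed faithfully. Period 2 clears the inputs, and the next $m$ periods transfer $s(\zeta,d)$ into them. Faithful plans from $\Xi$ are zero at the feeders and are bounded by a number $R$ that does not depend on $M$.

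*Step 3: Least-cost plans are faithful.* Consider one round of an arbitrary deviation plan. Let $\xi$ and $\xi'$ be the input deviations at the beginning of this round and the next. Let $u$ be the register deviations at the end of period 0, and put $\Pi=E_0\sum_{t<\tau}\alpha^t\pi_t$.

Each input coordinate of $u$ is within $\pi_0$ of the corresponding coordinate of $\xi$, and each bound in (7.2) is violated by at most $\pi_0$. Furthermore,

$$\Big|\sum_{i\in S}u_i\Big|\le\pi_0+\pi_1,\qquad |\xi'_j-u_{o(j,S,d)}|\le\sum_{t<\tau}\pi_t . \tag{7.3}$$

For the first inequality, consider the total deviation in $S$ and the hub. In period 1 it changes only through shut arcs. The hub is pinned in period 0, and all these reservoirs are pinned in period 1.

For the second, consider the total in input $j$, the output $o(j,S,d)$, and the hub. In period $2+j$ it changes only through shut arcs. The output is pinned in that period, and the hub is pinned in that period and the one before. In periods $1,\dots,1+j$, all arcs at the output are shut. The input is pinned in period 2, and all its arcs are shut in the later periods other than $2+j$. Adding the balance equations expresses $\xi'_j-u_{o(j,S,d)}$ as a signed sum of distinct penalized quantities. This proves (7.3).

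Since $S$ is uniform, (7.3) shows that $u$ violates each equation of (7.2) by at most $|\mathcal S|\Pi/\alpha$. The theorem of Hoffman (1952) states that the distance from a point to the nonempty solution set of a finite linear system is at most a constant times the largest violation. Thus some solution $\hat u$ of (7.2), determined in period 0, is within a constant times $\Pi$ of $u$. Let $(\hat\xi,\hat\zeta)$ be the corresponding capital and decision.

Extend $V$ to a bounded Lipschitz function on $\mathbf R^m$. From (7.3) and the independence of $\tau$ and $d$,

$$\upsilon+E_0[\alpha^\tau V(\xi')]\le U(\hat\xi,\hat\zeta)+\beta EV(s(\hat\zeta,d))+H_1\Pi\le V(\xi)+H_2\Pi, \tag{7.4}$$

where $\upsilon$ is the payoff coordinate of $u$, and $H_1,H_2$ depend on neither $M$ nor the plan.

Choose an integer $M\ge H_2+1$. The conditional expected cost of the round is $M\Pi-\upsilon$, which by (7.4) is at least

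$$-V(\xi)+E_0[\alpha^\tau V(\xi')]+\Pi .$$

Discount and sum over the rounds. The total cost from $\xi\in\Xi$ is at least $-V(\xi)+E\sum_j\alpha^{\tau_j}\Pi_j$, where $\Pi_j$ refers to round $j$. A faithful plan that always installs an optimal decision with $\upsilon=U(\xi,\zeta)$ costs exactly $-V(\xi)$. Therefore $F(\xi)=-V(\xi)$. Every least-cost plan is faithful and gives equality in (7.4), so it installs an optimal decision in every round.

*Step 4: Time-invariant benefits.* Label the weather values $0,\dots,q-1$, and put $\lambda=1/(4q)$ and $L=2m+4$. The charges in period $t$ are determined by $\omega_t,\dots,\omega_{t-L}$.

Call an expression $\text{const}+\sum_{j=0}^{l}c_j\omega_{t-j}$ *steep* if all the ratios $c_j/\lambda^j$ lie in some interval $[\nu,2\nu]$ with $\nu>0$. Then $c_j>(q-1)\sum_{i>j}c_i$, so a steep expression is strictly increasing in the lexicographic order of $(\omega_t,\dots,\omega_{t-l})$.

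Let $\chi_t=\sum_{j=0}^L\lambda^j\omega_{t-j}$. Give each register the price $-2\chi_t$ and the hub the price $-\chi_t$. For these reservoirs and their outlets, put $a_{kt}=\bar a_k-\sigma_{kt}$. Here $\bar a_k=\bar y$ on the reservoirs and $\bar a_k=2\bar z$ on each register outlet. On the hub outlet, $\bar a_k$ is $2\bar z$ plus the sum over the register outlets. By (5.1), each $a_{kt}$ is steep with lags $0,\dots,L$, so it determines the charge.

The registers and the hub have no natural inflow. The water balance at each of them, say $i$, requires a supply from its feeders of the form $2\bar z+\sum_{j=0}^{L+1}c_j\omega_{t-j}$. Write $c_j=c_j^+-c_j^-$ with $c_j^-=N\lambda^j$. Give the two feeders, labeled $+$ and $-$, the following data:

$$
\begin{aligned}
\text{release}&=\bar z\pm\sum_{j=0}^{L+1}c_j^\pm\omega_{t-j},&
\text{carryover}&=\bar y\pm\sum_{j=0}^{L}\Big(\sum_{l>j}c_l^\pm\Big)\omega_{t-j},\\
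\text{inflow}&=\bar z\pm\Big(\sum_{l=0}^{L+1}c_l^\pm\Big)\omega_t,&
\text{price}&=p_{it}\mp\sum_{j=0}^{L+1}c_j^\pm\omega_{t-j}.
\end{aligned}
$$

The releases add up to the required supply, and each feeder satisfies its own water balance. The inflow vector is a one-to-one function of the current weather alone. The slope on a feeder's outlet is $\bar z$ minus its release, and the charge there never varies.

For large $N$, both $\pm$ the feeder's carryover and $\mp$ its storage slope are steep. Indeed, as $N\to\infty$ their coefficients, divided by $N\lambda^{j+1}$ and $N\lambda^j$ respectively, tend to limits in $[1,8/7]$ and $[7/8,1]$. A larger carryover therefore always goes with a smaller slope. There are finitely many pairs of carryover and slope, so some concave piecewise linear function has each slope as a supergradient at the corresponding carryover. Take it as the feeder's storage benefit. It satisfies (5.2) with zero charge, and this remains true under the shifts and scaling below.

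Choose $\bar y$, $\bar z$, and the capacities so that the feeder inflows are positive and the reference plan is strictly within its bounds. Then multiply all reference quantities, inflows, capacities, and prices by a large integer. Every reference value is now more than $R$ from its bounds. On each component other than a feeder's storage, all reference values are isolated, and Lemma 5.2 with $\mu=1$ supplies a piecewise linear benefit.

Faithful plans give equality in (5.2) and are feasible when added to the reference plan. Lemma 5.1, with $x^0=y^0_{-1}+D_0$ computed from the fictitious weather, and Step 3 now give (i) and (ii). ∎

If $\alpha$, $\rho$, and the shock probabilities are rational, all the data in this construction can be taken rational. The constant $c$ is then rational too, since it is a discounted reward of a finite Markov chain with rational data.

COROLLARY 7.1. *Let $0<\alpha<1$, and let $\psi:[0,1]^m\to[0,1]^m$ be continuous and piecewise affine, with finitely many pieces and rational data. There is a model as in Theorem* 7.1, *with discount factor $\alpha$, in which every optimal plan from $x^0+\xi$, $\xi\in[0,1]^m$, has $\xi_{j+1}=\psi(\xi_j)$ for all $j$.*

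*Proof.* We use the representation of piecewise affine maps by linear programs in Hempel, Goulart, and Lygeros (2015). Write $\psi=\phi^+-\phi^-$, where the coordinates of $\phi^\pm$ are rational convex piecewise affine functions. (For each coordinate of $\phi^-$, take a large multiple of the sum of the absolute values of affine functions defining the boundaries of the pieces.)

Let $\zeta=(\zeta^+,\zeta^-)$ be bounded above by a large constant and satisfy $\zeta^\pm\ge\phi^\pm(\xi)$ and $\zeta^+-\zeta^-\in[0,1]^m$. Put $s=\zeta^+-\zeta^-$ and $U=-\mathbf 1\cdot(\zeta^++\zeta^-)$.

Let $W$ be the value of always choosing $\zeta^\pm=\phi^\pm(\xi)$. Summing a geometric series shows that, for small $\beta$, $W$ has a Lipschitz constant $\ell$ in the $\ell_1$ norm that does not depend on $\beta$. Choose $\beta$ so small that (7.1) holds and $\beta\ell<1$. Exceeding the lower bounds on $\zeta^\pm$ by a total of $\delta>0$ loses $\delta$ now and gains at most $\beta\ell\delta$ later. Thus $W=V$, and the optimal decision is unique. Theorem 7.1 applies. ∎

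For example, let $\psi$ be the chaotic tent map $1-|2\xi-1|$. Two initial stocks that differ by $2^{-j}$, namely $\xi=0$ and $\xi=2^{-j}$, then lead under the same weather to stocks that differ by 1 after $j$ rounds. Theorem 4.1 shows that optimality can never force this in a serial network.

COROLLARY 7.2. *There is one model on a river tree, with rational piecewise linear benefits, finitely many inflow values, and $\alpha=1/2$, for which no algorithm decides, given rational $x$ and $r$, whether $f(x)\ge r$.*

*Proof.* Rote (2024, Theorem 1(b)) gives six fixed rational stochastic $7\times7$ matrices $P_1,\dots,P_6$ for which the following question is undecidable. Given a rational probability vector $\xi$, does some product $\xi P_{i_1}\cdots P_{i_l}$ have first coordinate greater than $1/7$?

Let $\Xi$ be the simplex, $\zeta=\xi$, and $s(\zeta,d)=\zeta P_d$ with $d$ uniform. Let $U=\min\{0,\,1/7-\xi\cdot\mathbf e_1\}$. Stochastic matrices do not increase $\ell_1$ distances, so $V$ is Lipschitz. Also $V(\xi)\ge0$ exactly when no such product exists. Apply Theorem 7.1(i) with $\alpha=\rho=1/2$ and equality in (7.1). ∎

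The corollary concerns exact comparison. Finite horizon problems still approximate $f$ to any desired accuracy.

## 8. Extensions

### Smooth Models

The phenomena of Section 6 do not depend on kinks, discrete inflows, or transient initial states.

THEOREM 8.1. *Allow an arbitrarily small uniform error in* (6.3) *and* (6.4), *and an added affine function in* (6.3). *Then, in Theorems* 6.1 *and* 6.2 *and Corollary* 6.1, *the benefits can be taken smooth, strictly concave, and strictly increasing, and* (3.6) *can be replaced by an inflow distribution with a density. This can be done so that, under any policy, each neighborhood of each state in* (6.3) *or* (6.4) *is almost surely visited infinitely often.*

*Proof.* Start from the model of Theorem 5.1, with $b\ge\mathbf 1$. Convolve each benefit with a narrow smooth kernel and subtract a small multiple of $\sqrt{1+r^2}$. Replace the inflow distribution by a weakly close one that is supported on $[0,8b]$ and has a density bounded away from zero there. Stocks in $[0,12b]$ remain in that box.

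The perturbed Bellman operators are $\alpha$-contractions. Applied to the original $f$, they converge uniformly to $f$ as the perturbation vanishes. Hence the value functions converge uniformly. Every limit of optimal decisions, along convergent states, is optimal in the original model. The carryover in (6.4) is unique, so compactness gives its uniform approximation.

Next, with $\theta$ as in Theorem 5.1, add $N(B^\top\theta)_ez_e$ to $g_e$ and $N(1-\alpha)\theta_iy_i$ to $g_i$. This adds $N\theta\cdot x_0$ and a constant to the return of every plan. For large $N$ it makes all the benefits strictly increasing.

Finally, carryovers lie in $[0,4b]$, so the conditional density of the next stock is always bounded away from zero on $[4b,8b]$. The states in question are interior to this box. ∎

### The Number of Free Stocks

Some restriction on the value function survives in every network. In particular, $n-1$ cannot be replaced by $n$ in Theorem 6.1(a).

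THEOREM 8.2. *Let $n\ge2$ and let $\theta$ be as in Theorem* 5.1. *In no model is $f(x)+(\theta\cdot x)^2$ affine on a nonempty open set.*

*Proof.* The vector $\theta$ is neither parallel to a coordinate vector nor orthogonal to a column of $B$. For small $\varepsilon>0$, therefore, the matrix

$$W=(1-\varepsilon)|\theta|^2\,\mathrm{Id}-\theta\theta^\top$$

satisfies $w^\top Ww\ge0$ for every $w$ of either kind, whereas $\theta^\top W\theta<0$. It suffices to show that the Hessian $H$ of $-f$ satisfies $\operatorname{tr}(WH)\ge0$ in the sense of distributions.

This inequality is preserved by locally uniform limits. We may therefore assume a finite horizon and finitely many inflow values, so that the problem is a finite-dimensional concave program with a compact feasible set. By the usual penalty approximation, we may also drop the bounds and take each $-g_k$ smooth and strongly convex on $\mathbf R$.

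Proceed by backward induction from a zero terminal value. Expectation preserves the inequality, and so does adding the storage costs, whose Hessian is diagonal and positive definite. Now minimize over the releases one at a time. For an arc with column $B_e$ and cost curvature $\mu>0$, the implicit function theorem replaces $H$ by

$$H-\frac{HB_eB_e^\top H}{\mu+B_e^\top HB_e}.$$

This matrix is positive definite. It is a convex combination of $H$ and the same expression with $\mu=0$. The latter is positive semidefinite and annihilates $B_e$, so it is a sum of matrices $ww^\top$ with $w$ orthogonal to $B_e$. Hence the inequality is preserved. ∎

Two questions are left unsettled. We do not know whether $n-2$ can be raised to $n-1$ in Theorem 6.1(b). Nor do we know whether Theorems 6.1 and 6.2 hold when all storage benefits are zero, so that storage matters only through the bounds in (1.2).
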